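# A Grothendieck inequality for quadratic tensor optimization with constraints on several unfoldings

Claude

*Autonomous unpublished manuscript*

**Abstract** By Grothendieck's inequality and its noncommutative version, semidefinite programming (SDP) approximates within a constant factor the largest absolute value of a quadratic form over a cube, or over the spectral norm ball of matrices. We study the same problem for a tensor variable whose unfoldings in a fixed family must all have spectral norm at most one, and we determine exactly for which families such an inequality holds. If the family is uncrossable, a condition known from network design, then the gap of the SDP relaxation is bounded independently of the dimensions, and a randomized polynomial time rounding attains the bound. For every other family the worst gap grows like the logarithm of the dimension, and approximation within any constant factor is NP-hard. For cross-free families, which include all families of unfoldings of a third-order tensor, we also allow arbitrary radii and ellipsoidal constraints on single modes. The gap is then at most logarithmic in the number of constraints.

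**Keywords** quadratic tensor programming, SDP relaxation, Grothendieck inequality, tensor unfolding, approximation algorithm

**MSC:** 15A69, 46B28, 90C20, 90C22, 90C59

## 1. Introduction

A tensor $\mathcal X\in\mathbb R^{n_1\times\cdots\times n_N}$ can be read as a matrix in many ways. For a nonempty proper subset $S$ of the modes $[N]=\{1,\dots,N\}$, the *unfolding* $X_S$ has its rows indexed by the modes in $S$ and its columns by the modes in the complement $S^c$. Unfoldings underlie the Tucker and hierarchical formats [16, 9], and their norms are the usual computable substitutes for the tensor spectral norm. That norm is NP-hard to compute [13], and its dual has recently been shown to have no finite cotype [7].

Let $\mathcal F$ be a nonempty family of such subsets, closed under complementation, with $|\mathcal F|=2m$. We consider the problem

$$
\begin{aligned}
v_{qp}=\max\quad &|Q(\mathcal X)|\\
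\text{s.t.}\quad &\|X_S\|\le c_S,\quad S\in\mathcal F,\\
&\|\mathcal X\times_{i_s}B^s\|_F\le 1,\quad s=1,\dots,l,
\end{aligned}\tag{1.1}
$$

where $Q$ is an arbitrary quadratic form, $c_S=c_{S^c}>0$, $l\ge0$, and $\times_i$ denotes multiplication by a matrix in mode $i$. For convex $Q$ this is ordinary maximization. For indefinite $Q$ the absolute value is needed for a bounded SDP gap, already on the cube [1].

Yang, Yang and Zhao [25] carried the SDP theory of quadratic matrix programs [4] over to third-order tensor variables. The quadratic parts of their functions have the form $A\bullet X_{\{1\}}X_{\{1\}}^T$, so they see a single unfolding. This leaves the question of what remains of the theory when several unfoldings are constrained at once.

For vectors and matrices there are guarantees that do not depend on the dimension. Grothendieck's inequality [10, 2] covers the cube. The case $m=1$, $l=0$ of (1.1) is the noncommutative Grothendieck inequality of Pisier [20] and Haagerup [11], which Naor, Regev and Vidick [17] made algorithmic. For a general family and $l=0$, Gaussian rounding in the manner of Nemirovski [18] and So [22] loses the logarithm of the dimension. For two special kinds of families with unit radii, namely chains and the family of all sets separating two given modes, a constant can be deduced from the embeddings into free group $C^*$-algebras in [6, 12]. To our knowledge no constant was known for the three unfoldings of a third-order tensor.

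The answer depends on how the members of $\mathcal F$ intersect. Two sets $S,T$ *cross* if the four *corners* $S\cap T$, $S\setminus T$, $T\setminus S$, $(S\cup T)^c$ are all nonempty. The family is *cross-free* if no two of its members cross. Adapting a term from [24], we call it *uncrossable* if all crossing $S,T\in\mathcal F$ satisfy

$$
S\cap T,\ S\cup T\in\mathcal F\qquad\text{or}\qquad S\setminus T,\ T\setminus S\in\mathcal F. \tag{1.2}
$$

Our main result is a dichotomy for fixed $N$ and $\mathcal F$, unit radii and $l=0$.

- If $\mathcal F$ is uncrossable, the SDP relaxation of (1.1) has a gap bounded independently of $n_1,\dots,n_N$.
- Otherwise the worst gap on $n_0\times\cdots\times n_0$ tensors is $\Theta(\log n_0)$, and approximation within any constant factor is NP-hard, even for convex $Q$.

The Tucker, tensor train and hierarchical families are cross-free. The family of all unfoldings and the family of cyclic intervals are uncrossable. For $N=4$ the pair $12|34$, $13|24$ is not. Adding the constraints $1|234$ and $4|123$ to this pair restores a constant gap, while adding $1|234$ and $2|134$ does not.

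As an example, the tensor version of the robust principal component problem treated in [17] asks to maximize $\sum_j|\langle\mathcal A^j,\mathcal X\rangle|$ subject to $\|X_S\|\le1$, $S\in\mathcal F$. Append scalar variables $z_j$ to $\mathcal X$ as further diagonal blocks and put $Q=\sum_jz_j\langle\mathcal A^j,\mathcal X\rangle$. This gives a problem of the form (1.1). Bilinear objectives in two tensors are covered in the same way.

Section 2 proves the bound for uncrossable families. Section 3 gives a simpler algorithm with a better ratio for cross-free families. Section 4 treats the remaining families.

We write $n=n_1\cdots n_N$. For a matrix, $\|\cdot\|$ is the spectral norm, and $A\bullet B=\mathrm{Tr}A^TB$. The Frobenius norm is $\|\cdot\|_F$, and $\|\mathcal X\|_c=\max_{S\in\mathcal F}\|X_S\|/c_S$. For a random vector, $\|\xi\|_{L^r}=(\mathbf E\|\xi\|_2^r)^{1/r}$. Rounding algorithms are stated in real arithmetic, where solving an SDP, computing a singular value decomposition and drawing a Gaussian sample count as polynomial time operations. Statements about approximating the optimal value refer to rational data and the bit model.

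## 2. Semidefinite relaxation and a dimension-free bound for uncrossable families

Let $x$ be the vector of entries of $\mathcal X$. Then $Q(\mathcal X)$, $X_SX_S^T$ and $\|\mathcal X\times_{i_s}B^s\|_F^2$ are linear functions of $U=xx^T$. We denote them by $Q\bullet U$, $\mathrm{Tr}_{S^c}U$ and $Q^s\bullet U$. The SDP relaxation of (1.1), which amounts to one SDP for each sign of the objective, is

$$
\begin{aligned}
v_{sdp}=\max\quad&|Q\bullet U|\\
\text{s.t.}\quad&\mathrm{Tr}_{S^c}U\preceq c_S^2I,\quad S\in\mathcal F,\\
&Q^s\bullet U\le1,\quad s=1,\dots,l,\qquad U\succeq0.
\end{aligned}\tag{2.1}
$$

Clearly $v_{qp}\le v_{sdp}$. For a square integrable random tensor $\mathcal Z$ define the norm

$$
\sigma(\mathcal Z)=\max\Big\{\max_{S\in\mathcal F,\ \|u\|_2=1}c_S^{-1}\|Z_Su\|_{L^2},\ \ \max_s\|\mathcal Z\times_{i_s}B^s\|_{L^2}\Big\}.
$$

The second moment matrix of $\mathcal Z$ is feasible for (2.1) exactly when $\sigma(\mathcal Z)\le1$. Hence $|\mathbf EQ(\mathcal Z)|\le\sigma(\mathcal Z)^2v_{sdp}$.

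In Sections 2 and 3, $\mathcal G=\sum_kg_k\mathcal A^k$ is a Gaussian tensor whose covariance is an optimal solution of (2.1), with independent standard normal $g_k$. In particular $\sigma(\mathcal G)\le1$. The following reduction is the truncation scheme used for matrices in [20, 15, 17].

**Lemma 2.1**

Let $\mathcal Y$ be a random tensor such that $\mathcal Y/\tau$ is always feasible for (1.1) and $\sigma(\mathcal Y-\mathcal G)\le1/9$. Then $\mathbf E|Q(\mathcal Y/\tau)|\ge v_{sdp}/(2\tau^2)$.

*Proof.* With $\mathcal E=\mathcal Y-\mathcal G$ we have

$$
Q(\mathcal Y)=Q(\mathcal G)+\tfrac1{18}\big(Q(\mathcal G+9\mathcal E)-Q(\mathcal G-9\mathcal E)\big)+Q(\mathcal E).
$$

Since $\sigma(\mathcal G\pm9\mathcal E)\le2$, it follows that $|\mathbf EQ(\mathcal Y)|\ge(1-\frac8{18}-\frac1{81})v_{sdp}\ge\frac12v_{sdp}$. $\square$

The difficulty is to truncate all unfoldings at once. We use three standard facts on Gaussian variables. A *polynomial* will mean a vector-valued polynomial in the $g_k$.

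**Lemma 2.2**

Let $G=\sum_kg_kA_k$ be a $d_1\times d_2$ matrix with $\mathbf EGG^T\preceq I$ and $\mathbf EG^TG\preceq I$. Let $\xi$ be a polynomial of degree at most $d$. Then:

1. $\|G\xi\|_{L^2}\le2\sqrt{d+1}\,\|\xi\|_{L^2}$.
2. $\Pr(\|G\|>x)\le(d_1+d_2)e^{-x^2/2}$ for $x>0$ [23].
3. $\|\xi\|_{L^4}\le3^{d/2}\|\xi\|_{L^2}$ [14, Chapter 5].

*Proof.* We prove the first statement. The Hermite expansion gives $\sum_k\|\partial_k\xi\|_{L^2}^2\le d\|\xi\|_{L^2}^2$. The block row $(A_1,A_2,\dots)$ is a contraction, so $\|\sum_kA_k\partial_k\xi\|_{L^2}\le\sqrt d\,\|\xi\|_{L^2}$.

The remainder $\eta=\sum_kA_k(g_k\xi-\partial_k\xi)$ has degree at most $d+1$. Gaussian integration by parts and the same estimate for $G^T$ give

$$
\|\eta\|_{L^2}^2=\mathbf E\,\xi^T\sum_kA_k^T\partial_k\eta\le\sqrt{d+1}\,\|\xi\|_{L^2}\|\eta\|_{L^2}.\qquad\square
$$

For the rest of this section let $l=0$. Put $c_R=\infty$ for $R\notin\mathcal F$, and define

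$$
\kappa=\max_{S,T\in\mathcal F\text{ crossing}}\ \frac{\min\{c_{S\cap T}c_{S\cup T},\ c_{S\setminus T}c_{T\setminus S}\}}{c_Sc_T},
$$

with $\kappa=0$ for a cross-free family. Thus $\kappa<\infty$ exactly when $\mathcal F$ is uncrossable. In that case $\kappa\le1$ for unit radii.

Let $q=2m$ and $p=2q+1$. For $S\in\mathcal F$, let $P_S(\mathcal Y)$ be the tensor whose $S$-unfolding is $c_S^{-2q}Y_S(Y_S^TY_S)^q$. Note that $P_S=P_{S^c}$. Put

$$
P(\mathcal Y)=\frac1{2m}\sum_{S\in\mathcal F}P_S(\mathcal Y).
$$

A *normalized unfolding* is a linear map $L(\mathcal Y)=c_R^{-1}Y_R\otimes I$, possibly followed by fixed permutations of the rows and the columns. Here $R\in\mathcal F$ and the identity may have any size. Every such map satisfies $\|L(\mathcal Y)\|\le\|\mathcal Y\|_c$, and Lemma 2.2 applies to $L(\mathcal G)$. Condition (1.2) enters through the next proposition.

**Proposition 2.1**

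Let $\mathcal F$ be uncrossable and $S,T\in\mathcal F$. There are normalized unfoldings $L_1,\dots,L_p$ such that

$$
c_T^{-1}P_S(\mathcal Y)_T=\theta\,L_1(\mathcal Y)\cdots L_p(\mathcal Y)\quad\text{for all }\mathcal Y,
$$

where $\theta=1$ if $S,T$ do not cross and $0<\theta\le\kappa$ if they cross.

*Proof.* Suppose they do not cross. Replacing $S$ by $S^c$ changes nothing, and replacing $T$ by $T^c$ transposes the identity. So we may assume $T\subseteq S$. Then

$$
P_S(\mathcal Y)_T=Y_T\big(I\otimes c_S^{-2q}(Y_S^TY_S)^q\big),\tag{2.2}
$$

where $I$ acts on the modes in $S\setminus T$. This has the required form.

Suppose they cross. After replacing $S$ by $S^c$ if necessary, we have $c_{S\cap T}c_{S\cup T}\le\kappa c_Sc_T$. Let $a,b,e,f$ be multi-indices for $S\cap T$, $S\setminus T$, $T\setminus S$, $(S\cup T)^c$, and let $C=(Y_S^TY_S)^{q-1}Y_S^T$. Then

$$
c_S^{2q}P_S(\mathcal Y)_{abef}=\sum_{a',b',e',f'}\mathcal Y_{abe'f'}\,C_{e'f',a'b'}\,\mathcal Y_{a'b'ef}.
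$$

The $T$-unfolding has rows $(a,e)$ and columns $(b,f)$. To apply it to a vector, sum first over $f$, then over $(a',b')$, and then over $(b,e',f')$. This shows that

$$
c_S^{2q}P_S(\mathcal Y)_T=(Y_{S\cap T}\otimes I_e)(I_b\otimes C\otimes I_e)(I_b\otimes Y_{S\cup T}).
$$

As $C$ has $2q-1$ factors, the claim holds with $\theta=c_{S\cap T}c_{S\cup T}/(c_Sc_T)$. $\square$

When $\kappa$ is small, a step against $P$ shrinks all unfoldings together. Put $\gamma=1-1/(2mp)$.

**Proposition 2.2**

If $\kappa\le1/(2m)$ and $\|\mathcal Y\|_c\le x$, then $\|\mathcal Y-p^{-1}x^{1-p}P(\mathcal Y)\|_c\le\gamma x$.

*Proof.* By homogeneity take $x=1$. Fix $T\in\mathcal F$ and let $\alpha_S=c_T^{-1}\|(\mathcal Y-P_S(\mathcal Y)/p)_T\|$. There are three cases.

- If $S\in\{T,T^c\}$, then $\alpha_S\le1-1/p$, because $s-s^p/p$ increases on $[0,1]$.
- If $S$ is any other set not crossing $T$, then by (2.2) the step multiplies $Y_T$ by a contraction, so $\alpha_S\le1$.
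- If $S$ crosses $T$, then $\alpha_S\le1+\kappa/p$ by Proposition 2.1.

The average of the $\alpha_S$ is therefore at most $1-\frac1{mp}+\frac\kappa p\le\gamma$. $\square$

Our rounding repeats this step. Put $\tau=40\sqrt p$ and $x_j=\tau\gamma^{j-J}$ for $0\le j\le J$, where $J$ is the least nonnegative integer for which

$$
(2mn)^{1/4}e^{-x_0^2/9}\le x_0^{1-p}.\tag{2.3}
$$

Thus $J=O(m^2\log\log(4mn))$. Let $\mathcal Y^0=\mathcal G$ if $\|\mathcal G\|_c\le x_0$, and $\mathcal Y^0=0$ otherwise. Then set

$$
\mathcal Y^{j+1}=\mathcal Y^j-p^{-1}x_j^{1-p}P(\mathcal Y^j),\qquad j=0,\dots,J-1.\tag{2.4}
$$

The number of steps grows with the dimension, so we must show that the errors do not accumulate.

**Proposition 2.3**

If $\kappa\le1/(2m)$, then $\|\mathcal Y^J\|_c\le\tau$ and $\sigma(\mathcal Y^J-\mathcal G)\le1/9$.

*Proof.* Proposition 2.2 gives $\|\mathcal Y^j\|_c\le x_j$ for all $j$, which proves the first claim.

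For a random tensor $\mathcal Z$, let $[\mathcal Z]_d$ be the supremum of $\|L(\mathcal Z)\xi\|_{L^2}$ over all normalized unfoldings $L$ and all polynomials $\xi$ of degree at most $d$ with $\|\xi\|_{L^2}\le1$. This quantity obeys the triangle inequality, and $\sigma(\mathcal Z)\le[\mathcal Z]_0$. Put $\mathcal E^j=\mathcal Y^j-\mathcal G$ and $w_d=2\sqrt{d+p}$. We prove by induction on $j$ that

$$
[\mathcal E^j]_d\le x_j^{1-p}(5w_d)^p\qquad\text{for all }d\ge0.\tag{2.5}
$$

If $w_d\ge x_j/4$, Lemma 2.2 gives $[\mathcal E^j]_d\le x_j+w_d\le5w_d$, which implies (2.5). So at stage $j$ we need only consider degrees with $w_d<x_j/4$.

Let $j=0$. We have $\Pr(\|\mathcal G\|_c>x_0)\le2mne^{-x_0^2/2}$. Hölder's inequality and Lemma 2.2, applied to the polynomial $L(\mathcal G)\xi$, give

$$
[\mathcal E^0]_d\le(2mn)^{1/4}e^{-x_0^2/8}\,3^{(d+1)/2}\cdot2\sqrt{d+1}.\tag{2.6}
$$

Since $d+1<x_0^2/64$, the right side is at most $(2mn)^{1/4}e^{-x_0^2/9}w_d$. Now (2.5) follows from (2.3).

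Assume (2.5) for $j$, write $\mathcal Y=\mathcal Y^j$ and $\mathcal E=\mathcal E^j$, and let $w_d<x_{j+1}/4$. By Proposition 2.1, every normalized unfolding of $P_S(\mathcal Y)$ equals $\theta L_1(\mathcal Y)\cdots L_p(\mathcal Y)$ with $0<\theta\le1$. We replace $\mathcal Y$ by $\mathcal G$ one factor at a time, starting from the right:

$$
\prod_{i=1}^pL_i(\mathcal Y)=\sum_{b=0}^{p-1}\Big(\prod_{i<p-b}L_i(\mathcal Y)\Big)L_{p-b}(\mathcal E)\Big(\prod_{i>p-b}L_i(\mathcal G)\Big)+\prod_{i=1}^pL_i(\mathcal G).
$$

Apply this to a polynomial of degree at most $d$. Each Gaussian factor raises the degree by at most one and multiplies the $L^2$ norm by at most $w_d$. Each factor $L_i(\mathcal Y)$ has norm at most $x_j$. Therefore

$$
x_j^{1-p}[P(\mathcal Y)]_d\le\sum_{b=0}^{p-1}(w_d/x_j)^b[\mathcal E]_{d+b}+x_j^{1-p}w_d^p.
$$

We have $w_d/x_j<1/4$ and $w_{d+b}^p\le e^{b/2}w_d^p$. So (2.4) and the induction hypothesis yield

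$$
[\mathcal E^{j+1}]_d\le\Big(1+\frac1p\Big(\sum_{b\ge0}\big(\tfrac{\sqrt e}4\big)^b+5^{-p}\Big)\Big)x_j^{1-p}(5w_d)^p\le\Big(1+\frac2p\Big)x_j^{1-p}(5w_d)^p.
$$

Since $p-1=4m$, Bernoulli's inequality gives $\gamma^{1-p}\ge1+2/p$. This proves (2.5) for $j+1$.

Finally, (2.5) with $j=J$ and $d=0$ gives $\sigma(\mathcal E^J)\le10\sqrt p\cdot4^{1-p}<1/9$, because $p\ge5$. $\square$

It remains to make $\kappa$ small. For this we perturb the radii by the function $|S|(N-|S|)$, the usual potential in uncrossing arguments.

**Theorem 2.1**

Let $\mathcal F$ be uncrossable and $l=0$. Put

$$
K=3200\,(4m+1)\max\{1,2m\kappa\}^{N^2/4}.
$$

Then $v_{qp}\le v_{sdp}\le Kv_{qp}$ for all dimensions and all quadratic forms $Q$. A random feasible $\mathcal X$ with $\mathbf E|Q(\mathcal X)|\ge v_{sdp}/K$ can be found in polynomial time.

*Proof.* Let $\lambda=\max\{1,2m\kappa\}^{1/2}$, $\varphi(S)=|S|(N-|S|)$ and $c'_S=\lambda^{\varphi(S)}c_S$. For crossing $S,T$,

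$$
\varphi(S)+\varphi(T)-\varphi(S\cap T)-\varphi(S\cup T)=2|S\setminus T|\,|T\setminus S|\ge2.
$$

Replacing $S$ by $S^c$ gives the same bound for the two differences. Hence the radii $c'$ have $\kappa'\le\kappa/\lambda^2\le1/(2m)$.

Apply Proposition 2.3 and Lemma 2.1 to the problem with radii $c'$, whose SDP value is at least $v_{sdp}$. We obtain $\mathcal X'$ with $\|\mathcal X'\|_{c'}\le1$ and $\mathbf E|Q(\mathcal X')|\ge v_{sdp}/(3200p)$. Since $c'_S\le\lambda^{N^2/4}c_S$, the tensor $\mathcal X=\lambda^{-N^2/4}\mathcal X'$ is as required. $\square$

We remark that (2.6) holds for every family. Taking $d=0$ and using $\mathcal Y^0$ itself in Lemma 2.1 recovers the general bound $v_{sdp}\le O(\log(2mn))\,v_{qp}$ mentioned in the introduction.

## 3. A one-step approximation algorithm for cross-free families

In this section $\mathcal F$ is cross-free, while the radii and $l$ are arbitrary. The ellipsoidal constraints in (1.1) are those of the homogeneous problem in [25, Section 3], now allowed in every mode.

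Put $\mu=m+l$, $q=\lceil\log_2\mu\rceil+4$ and $\tau=4\sqrt{2q+1}$. For $S\in\mathcal F$, let $\Pi_S$ be the spectral projection of $G_SG_S^T$ for the interval $[0,\tau^2c_S^2]$. We let it act on tensors through the modes in $S$. The singular value decomposition gives $\Pi_SG_S=G_S\Pi_{S^c}$, that is,

$$
\Pi_S\mathcal G=\Pi_{S^c}\mathcal G.\tag{3.1}
$$

Let $\chi_s$ be the indicator of the event $\|\mathcal G\times_{i_s}B^s\|_F\le\tau$. By a *cut-off* we mean a matrix $\Pi_S\otimes I$ or $\chi_sI$.

List the members of $\mathcal F$ that do not contain $N$ as $S_1,\dots,S_m$, in order of nondecreasing size. Any two of them are nested or disjoint. Define

$$
\mathcal Y=\chi_1\cdots\chi_l\,\Pi_{S_1}\cdots\Pi_{S_m}\mathcal G.\tag{3.2}
$$

The order of the factors is that of the hierarchical singular value decomposition [9], but here the large singular values are discarded.

**Proposition 3.1**

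1. For every mode $i$ we have $\mathcal Y=W\mathcal G$, where $W$ is a product of $\mu$ cut-offs. It includes all the $\chi_s$, and none of its factors acts on mode $i$.
2. For every $T\in\mathcal F$ we have $Y_T=W\Pi_TG_TW'$, where $W$ and $W'$ are products of at most $\mu-1$ cut-offs.

*Proof.* Let $T\subseteq[N-1]$ be nonempty, and let $T_1\supset\cdots\supset T_r$ be the sets $S_j$ that contain it. In (3.2), every factor to the right of $\Pi_{T_1}$ acts on modes outside $T_1$. So we can move $\Pi_{T_1}$ next to $\mathcal G$ and replace it by $\Pi_{T_1^c}$, using (3.1). Now every factor to the right of $\Pi_{T_2}$ acts outside $T_2$, and we can repeat. Finally

$$
\mathcal Y=W_0\,\Pi_{T_1^c}\cdots\Pi_{T_r^c}\mathcal G,\tag{3.3}
$$

where $W_0$ is the product of the other factors of (3.2).

Taking $T=\{i\}$ proves the first statement for $i<N$. For $i=N$ it is (3.2) itself.

If $T$ is one of the $S_j$, then $T_r=T$, and every factor in (3.3) acts inside $T$ or inside $T^c$. This proves the second statement for $T$. Transposition gives it for $T^c$. $\square$

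**Theorem 3.1**

Let $\mathcal F$ be cross-free. Then $\mathcal X=\mathcal Y/\tau$ is feasible for (1.1), and

$$
v_{sdp}\le\big(64\log_2(m+l)+352\big)\,\mathbf E|Q(\mathcal X)|.
$$

*Proof.* Each cut-off $\Pi$ is the spectral projection of $GG^T$ for $[0,\tau^2]$, for some $G$ as in Lemma 2.2. Indeed, take $G=c_S^{-1}G_S\otimes I$, or $G=y^T\otimes I$ where $y$ is the vector of entries of $\mathcal G\times_{i_s}B^s$. So for a polynomial $\xi$ of degree at most one,

$$
\|(I-\Pi)\xi\|_{L^2}\le\tau^{-2q}\|(GG^T)^q\xi\|_{L^2}\le\Big(\frac{2\sqrt{2q+1}}\tau\Big)^{2q}\|\xi\|_{L^2}=4^{-q}\|\xi\|_{L^2}.
$$

We have $I-\Pi_1\cdots\Pi_r=\sum_j\Pi_1\cdots\Pi_{j-1}(I-\Pi_j)$. Hence every product $W$ of at most $\mu$ cut-offs satisfies

$$
\|(I-W)\xi\|_{L^2}\le\mu4^{-q}\|\xi\|_{L^2}.\tag{3.4}
$$

The first part of Proposition 3.1 gives $\mathcal Y\times_{i_s}B^s=W(\mathcal G\times_{i_s}B^s)$. This tensor has Frobenius norm at most $\tau$. By (3.4), its $L^2$ distance from $\mathcal G\times_{i_s}B^s$ is at most $\mu4^{-q}$.

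The second part gives $\|Y_T\|\le\|\Pi_TG_T\|\le\tau c_T$, so $\mathcal Y/\tau$ is feasible. For a fixed unit vector $u$,

$$
(Y_T-G_T)u=W\Pi_TG_T(W'-I)u+(W\Pi_T-I)G_Tu.
$$

By (3.4), this has $L^2$ norm at most $(\tau+1)\mu4^{-q}c_T$.

Since $\mu\le2^{q-4}$ and $\tau+1\le2^q$, we conclude that $\sigma(\mathcal Y-\mathcal G)\le1/16$. Lemma 2.1 gives the ratio $2\tau^2=32(2q+1)\le64\log_2\mu+352$. $\square$

For $N=3$ every family is cross-free. With all three unfoldings constrained, arbitrary radii and $l=0$, the proof gives $v_{sdp}\le416\,v_{qp}$.

The logarithm of $l$ cannot be avoided, as is known for vectors [19]. Take $Q(x)=\|x\|_2^2$ on $\mathbb R^r$, large radii, and the constraints $|u^Tx|\le1$ for $u$ in a $\frac12$-net of the unit sphere of size $l\le5^r$. Then $v_{qp}\le4$ and $v_{sdp}\ge r$. We do not know whether the logarithm of $m$ is needed.

## 4. The families whose SDP relaxations have an unbounded gap

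Until the last theorem we assume that $\mathcal F$ is not uncrossable, all radii equal one, and $l=0$. We first show that the constraints can impose an entrywise bound and a spectral bound on the same matrix.

**Lemma 4.1**

Let $d$ be a power of $4$. There are dimensions $n_i\le d^4$ and a linear map $\iota$ from $\mathbb R^{d\times d}$ to tensors, which has rational coefficients and preserves inner products, such that:

1. $\iota(H)$ is feasible for every Hadamard matrix $H$.
2. For every feasible $\mathcal X$, the matrix $F=\iota^T(\mathcal X)$ satisfies $|F_{ij}|\le1$ and $\|F\|\le\sqrt d$.

*Proof.* Take crossing $S,T\in\mathcal F$ that violate (1.2), with corners $C_1=S\cap T$, $C_2=S\setminus T$, $C_3=T\setminus S$ and $C_4=(S\cup T)^c$. One of $C_1,C_4$ and one of $C_2,C_3$ lie outside $\mathcal F$. The union of these two corners is one of $S,S^c,T,T^c$. After renaming we may assume $C_3,C_4\notin\mathcal F$.

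First let $N=4$ and $C_\alpha=\{\alpha\}$, so that $S=\{1,2\}$ and $T=\{1,3\}$. Define

$$
\iota_0(F)=d^{-1/2}\sum_{i,j,s=1}^dF_{ij}\;e_{(i,s)}\otimes e_{(j,s)}\otimes e_i\otimes e_j.
$$

The unfoldings of $\iota_0(H)$ are as follows.

- For $\{1\}$, $\{2\}$ and $\{3,4\}$, the rows are unit vectors with disjoint supports.
- For $\{1,4\}$, each row and each column has one nonzero entry, equal to $\pm d^{-1/2}$.
- For $\{1,3\}$, the nonzero part is $d^{-1/2}H\otimes I_d$.

Up to complements this covers all of $\mathcal F$, which proves the first statement.

For the second, $F_{ij}=d^{-1/2}\sum_s\mathcal X_{(i,s),(j,s),i,j}$. This is a value of the bilinear form $X_S$ on two unit vectors, so $|F_{ij}|\le1$. Also $F$ is $d^{-1/2}$ times a sum of $d$ submatrices of $X_T$, so $\|F\|\le\sqrt d$.

For general $N$, place the $\alpha$th index of $\iota_0(F)$ in one mode of $C_\alpha$, and give every mode an extra index with $d^2$ values. Put

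$$
\iota(F)=\iota_0(F)\otimes\mathcal D^1\otimes\cdots\otimes\mathcal D^4,\qquad\mathcal D^\alpha=d^{-1}\sum_{s=1}^{d^2}\ \bigotimes_{i\in C_\alpha}e_s.
$$

Each unfolding of $\iota(H)$ is a Kronecker product of five matrices, whose norms multiply. For a union of corners, the last four have norm one, and the previous estimates apply. For a set that splits a corner, one of the last four has norm $1/d$ and the other three have norm at most one. The first has norm at most $\|\iota_0(H)\|_F=d$. So $\iota(H)$ is feasible.

Contracting a tensor with the unit tensors $\mathcal D^\alpha$ increases neither $\|X_S\|$ nor $\|X_T\|$. So the second statement also carries over. $\square$

Next we choose many Hadamard matrices whose entrywise products of two or more factors tend to have low rank. The estimate uses Riesz products, as in the classical theory of Sidon sets.

**Proposition 4.1**

Let $k,M\ge1$ be integers and $d=64^{11k}$. There are random feasible tensors $\mathcal B^1,\dots,\mathcal B^M$ with $n_i\le d^4$, depending on a uniform element of a finite set, with the following properties. Put $\Phi(\mathcal X)_a=d^{-2}\langle\mathcal B^a,\mathcal X\rangle$ and $\phi(t)=\max\{t^T\Phi(\mathcal X):\mathcal X\text{ feasible}\}$. Then:

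1. $\Phi(\mathcal B^a)_a=1$ and $\mathbf E\,\Phi(\mathcal B^a)=e_a$.
2. $\phi(t)\le\|t\|_1$ and $\mathbf E\,\phi(t)\le2\max\{\|t\|_\infty,\|t\|_2/\sqrt k\}$ for all $t\in\mathbb R^M$.

*Proof.* Let $r=11k$, and let $\psi:\mathbb F_4\to\{\pm1\}$ be a nontrivial additive character. For $v\in\mathbb F_4^r$ define the $d\times d$ matrix

$$
H(v)_{ij}=\psi\Big(\sum_{u=1}^rv_u\,i_u^Tj_u\Big),\qquad i,j\in(\mathbb F_4^3)^r.
$$

The entrywise product of $H(v)$ and $H(v')$ is $H(v+v')$. If $v$ has no zero coordinate, then $H(v)$ is a Hadamard matrix.

Choose $v^1,\dots,v^M\in(\mathbb F_4\setminus\{0\})^r$ and signs $z_1,\dots,z_M$ uniformly and independently. Put $H^a=z_aH(v^a)$ and $\mathcal B^a=\iota(H^a)$. The first statement holds because $\iota$ preserves inner products and the signs are independent. For feasible $\mathcal X$ and $F=\iota^T(\mathcal X)$ we have $\Phi(\mathcal X)_a=d^{-2}F\bullet H^a\in[-1,1]$, so $\phi(t)\le\|t\|_1$.

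It remains to prove $\mathbf E\phi(t)\le2$ when $\|t\|_\infty\le1$ and $\|t\|_2^2\le k$. For $A\subseteq[M]$ put $t_A=\prod_{a\in A}t_a$, $z_A=\prod_{a\in A}z_a$ and $v^A=\sum_{a\in A}v^a$. Let $Z(A)\subseteq[r]$ be the set of zero coordinates of $v^A$. Define matrices $R$ and $R^Z$ by

$$
R_{ij}=\prod_a(1+t_aH^a_{ij}),\qquad R^Z=\sum_{|A|\ne1,\ Z(A)=Z}t_Az_AH(v^A).
$$

Then $\sum_at_aH^a=R-\sum_ZR^Z$. The entries of $R$ are nonnegative, so $F\bullet R\le\sum_{ij}R_{ij}$, and each $R_{ij}$ has mean one.

Column $j$ of $R^Z$ does not depend on the $j_u$ with $u\in Z$. So $R^Z$ has rank at most $64^{-|Z|}d$, and

$$
|F\bullet R^Z|\le\|F\|\sqrt{\operatorname{rank}R^Z}\,\|R^Z\|_F\le8^{-|Z|}d\,\|R^Z\|_F.
$$

The $z_A$ are orthonormal and independent of the $v^a$, and $\sum_Z8^{-|Z|}=(9/8)^r$. The Cauchy–Schwarz inequality therefore gives

$$
\mathbf E\phi(t)\le1+\frac1d\,\mathbf E\sum_Z8^{-|Z|}\|R^Z\|_F\le1+\Big(\big(\tfrac98\big)^r\sum_{|A|\ne1}t_A^2\,\mathbf E\,8^{-|Z(A)|}\Big)^{1/2}.
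$$

A sum of $s$ independent uniform nonzero elements of $\mathbb F_4$ vanishes with probability $(1+3(-1/3)^s)/4$. This is at least $2/9$ for $s\ne1$. Hence $\mathbf E\,8^{-|Z(A)|}\le(29/36)^r$ for $|A|\ne1$. Also $\sum_At_A^2=\prod_a(1+t_a^2)\le e^k$. The expression under the root is thus at most $e^k(29/32)^{11k}<1$. $\square$

We combine copies of this construction as diagonal blocks. Every diagonal block of a feasible tensor is feasible. Conversely, the unfoldings of a block diagonal tensor are block diagonal, apart from zero rows and columns. So such a tensor is feasible when its blocks are.

**Theorem 4.1**

Let $\mathcal F$ not be uncrossable, with unit radii and $l=0$. For every integer $k\ge1$ and all dimensions $n_i\ge2^{270k}$ there is a convex $Q$ with $v_{qp}\le100/k$ and $v_{sdp}\ge1$.

*Proof.* Let $M=3k^2$ and $D=kM^2$. Take independent copies $(\mathcal B^{a,s},\Phi_s,\phi_s)$, $s\in[D]$, of the objects in Proposition 4.1, and independent Haar distributed orthogonal $M\times M$ matrices $O_s$. Since $Dd^4\le2^{270k}$, a tensor $\mathcal X$ has room for $D$ diagonal blocks $\mathcal X^s$. Put

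$$
Q(\mathcal X)=\Big\|\frac1D\sum_sO_s\Phi_s(\mathcal X^s)\Big\|_2^2,\qquad\rho(h)=\frac1D\sum_s\phi_s(O_s^Th).
$$

Then $\rho$ is a seminorm and $v_{qp}\le\max_{\|h\|_2=1}\rho(h)^2$.

For a unit vector $h$ we have $\mathbf E\|O_s^Th\|_4^4=3/(M+2)$, so $\mathbf E\|O_s^Th\|_\infty\le k^{-1/2}$. The independent variables $\phi_s(O_s^Th)$ therefore lie in $[0,\sqrt M]$ and have mean at most $4/\sqrt k$. Hoeffding's inequality gives $\Pr(\rho(h)>5/\sqrt k)\le e^{-2M}$.

The unit sphere has a $\frac12$-net with at most $5^M<e^{2M}$ points. Fix an outcome for which $\rho\le5/\sqrt k$ on this net. Then $\rho\le10/\sqrt k$ on the sphere, and $v_{qp}\le100/k$.

Now let $\xi\sim N(0,I_M/M)$, and let $\mathcal Z$ be block diagonal with blocks $\sum_a(O_s^T\xi)_a\mathcal B^{a,s}$. For $S\in\mathcal F$, the matrix $\mathbf EZ_SZ_S^T$ is block diagonal with blocks $\frac1M\sum_aB^{a,s}_S(B^{a,s}_S)^T\preceq I$. So $\sigma(\mathcal Z)\le1$.

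Let $\Gamma_s$ be the matrix with columns $\Phi_s(\mathcal B^{a,s})$, and let $\Gamma=\frac1D\sum_sO_s\Gamma_sO_s^T$. Then $\mathrm{Tr}\,\Gamma=M$, and

$$
v_{sdp}\ge\mathbf EQ(\mathcal Z)=\mathbf E\|\Gamma\xi\|_2^2=\|\Gamma\|_F^2/M\ge1.\qquad\square
$$

To exclude constant ratios for all polynomial time algorithms we use Label Cover, as was done for the matrix problem in [5].

**Lemma 4.2**

[3, 21] For every $\varepsilon>0$ there is an integer $k$ for which the following problem is NP-hard. The input is a bipartite graph with edge set $E$ and maps $\pi_f:[k]\to[k]$, $f\in E$. A labeling $a$ of the vertices by $[k]$ satisfies the edge $f=(u,w)$ if $\pi_f(a(u))=a(w)$. The task is to distinguish the case that some labeling satisfies all edges from the case that none satisfies more than $\varepsilon|E|$ edges.

**Theorem 4.2**

Fix $N$ and a family $\mathcal F$ that is not uncrossable. With unit radii, $l=0$ and convex $Q$, it is NP-hard to approximate $v_{qp}$ within any constant factor.

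*Proof.* Fix $\varepsilon$, take $k$ from Lemma 4.2, and apply Proposition 4.1 with $M=k$. Use one diagonal block $\mathcal X^{u,\omega}$ for each left vertex $u$ and each outcome $\omega$ of the random choice. Let $y^u$ be the average of $\Phi_\omega(\mathcal X^{u,\omega})$ over $\omega$.

Applying Proposition 4.1 to $t\in\{\pm1\}^k$ shows that $\|y^u\|_1\le2$ for feasible $\mathcal X$. The blocks $\mathcal X^{u,\omega}=\mathcal B^{a(u)}_\omega$ give $y^u=e_{a(u)}$.

As objective we take the collision form of the instance (compare [8]):

$$
Q(\mathcal X)=\sum_w\frac{\deg w}{|E|}\|z^w\|_2^2,\qquad z^w=\frac1{\deg w}\sum_{f=(u,w)}\sum_{a=1}^ky^u_a\,e_{\pi_f(a)},
$$

where $w$ runs over the non-isolated right vertices. It has rational coefficients and polynomial size. If all edges can be satisfied, then $v_{qp}\ge1$.

Suppose no labeling satisfies more than $\varepsilon|E|$ edges. As a function of the $y^u$, the objective is convex. So its maximum under $\|y^u\|_1\le2$ is attained with $y^u=\pm2e_{a(u)}$ for some labels $a(u)$. Given these labels, let $\beta_w$ be the largest fraction of the edges at $w$ that one label of $w$ satisfies. Then $\|z^w\|_2^2\le\|z^w\|_1\|z^w\|_\infty\le4\beta_w$, and so $v_{qp}\le4\varepsilon$. As $\varepsilon$ is arbitrary, the theorem follows. $\square$

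We can now state the complete classification.

**Theorem 4.3**

Fix $N$ and $\mathcal F$, and let $l=0$.

1. With unit radii, the supremum of $v_{sdp}/v_{qp}$ over nonzero $Q$ on $n_0\times\cdots\times n_0$ tensors is bounded if $\mathcal F$ is uncrossable. Otherwise it is $\Theta(\log n_0)$ as $n_0\to\infty$.
2. Assume $\mathrm P\ne\mathrm{NP}$. With unit radii, $v_{qp}$ can be approximated within a constant factor in polynomial time if and only if $\mathcal F$ is uncrossable.
3. Assume $\mathrm P\ne\mathrm{NP}$. When the radii are part of the input, this is possible if and only if $\mathcal F$ is cross-free.

*Proof.* The first statement follows from Theorem 2.1, the remark after it, and Theorem 4.1.

The feasible set of (2.1) is bounded and has a small multiple of $I$ in its interior, so $v_{sdp}$ can be approximated in polynomial time. The second statement then follows from Theorems 2.1 and 4.2, and the sufficiency in the third follows from Theorem 3.1.

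Finally, suppose $S,T\in\mathcal F$ cross. Give them and their complements radius one, and give all other members radius $n$. The latter constraints are redundant, since $\|X_R\|\le\|\mathcal X\|_F\le\sqrt n\,\|X_S\|$. The family $\{S,S^c,T,T^c\}$ is not uncrossable, so Theorem 4.2 applies. $\square$
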